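# Best Generalized Chaos Expansions. Sharp Limits for Parseval Lower Bounds on Sobol' Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summing finitely many squared coefficients of a model in a tensor Hilbert basis gives a lower bound for a total Sobol' index. We determine how much such bounds gain when both the basis and the retained terms are chosen with full knowledge of the model. There are $d\ge3$ independent inputs, with positive, continuous, piecewise $C^1$ densities on compact intervals. We count the terms needed to come within $\varepsilon$ of the unnormalized index, in the worst case over models with mean squared gradient at most one. As $\varepsilon\to0$ with $d$ fixed, the best choice needs a fraction $\mathbb E[F(Z^2)^{d/2}]$ of the terms needed by the truncated Poincaré expansion. Here $Z$ is standard normal and $F$ is the $\chi^2_3$ distribution function. Under a bound on cross derivatives, the fraction is $(1-d2^{1-d})\,\mathbb E[F(Z^2)^{1/2}]$. We also give a Gaussian random model for which, almost surely, no tensor basis is asymptotically better than the Poincaré basis.

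## 1 Introduction

The total Sobol' index measures the share of the variance of a computer model that involves a given input. A common way to bound it from below is to expand the model in an orthonormal basis and to stop the Parseval sum after finitely many terms. Polynomial chaos is the classical choice [18].

Roustant, Gamboa and Iooss [15] developed this principle for *generalized chaos* (GC), that is, for any tensor product of univariate Hilbert bases containing the constants. They singled out the eigenfunctions of the Poincaré differential operator (PDO), whose coefficients can be computed from derivatives. They also suggested that thresholding should improve on plain truncation. Sparse Poincaré expansions were then studied in [11]. Other GC bases come from reproducing kernels [14] and from weighted Poincaré inequalities, where the weight may be fitted to the model [7].

This paper finds the worst-case limit of all such improvements. We allow every GC basis and every set of terms, both chosen after seeing the model, and we treat the coefficients as exactly known. The inputs are independent with regular positive densities on compact intervals, and $d\ge3$ is fixed. Consider the number of terms that guarantees a gap of at most $\varepsilon$ for all models with mean squared gradient at most one. As $\varepsilon\to0$, the three strategies

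> truncated PDO expansion, best terms of the PDO expansion, best terms of the best GC expansion

need numbers of terms in the proportions
$$1\ :\ \frac1{1+d/2}\ :\ \mathbb E\big[F(Z^2)^{d/2}\big].$$
The first two entries are classical, and the third is our main result. It shows that the PDO rate cannot be improved within generalized chaos. For a given large number of terms, the worst-case gap can be divided by about $4.1$ when $d=3$, and by less in higher dimension. With two inputs, by contrast, the singular value decomposition changes the rate.

We also find the exact constant under a bound on cross derivatives. It contains a geometric factor $1-d2^{1-d}$, which vanishes at $d=2$.

Section 2 sets up the problem. Section 3 shows that a Gaussian model resists all GC bases at once. Section 4 builds the bases that achieve the optimal gain. Section 5 proves the main result and compares it with earlier work. Section 6 gives a single model for which changing the basis asymptotically gains nothing, and Section 7 lists open questions.

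## 2 Background on Parseval lower bounds

Let $X=(X_1,\dots,X_d)$, $d\ge2$, have law $\mu=\mu_1\otimes\dots\otimes\mu_d$. Throughout, $\mu_i$ has a positive, continuous, piecewise $C^1$ density on a compact interval of length $L_i$. Norms and inner products of functions are those of $L^2(\mu)$. The unnormalized total index of the first input is
$$D_1^{\rm tot}(h)=\big\|h-\mathbb E[h\mid X_2,\dots,X_d]\big\|^2 .$$

A *GC basis* $e$ consists of the functions $e_\ell=e_{1,\ell_1}\otimes\dots\otimes e_{d,\ell_d}$, $\ell\in\mathbb N^d$, where $(e_{i,n})_{n\ge0}$ is a Hilbert basis of $L^2(\mu_i)$ with $e_{i,0}=1$. Put $\Lambda=\{\ell\in\mathbb N^d:\ell_1\ge1\}$. By [15, Proposition 2], the $e_\ell$ with $\ell\in\Lambda$ span a closed space $\mathcal H_1^{\rm tot}$ that does not depend on $e$. For finite $A\subset\Lambda$, the gap of the Parseval bound is
$$\Delta(h;e,A)=D_1^{\rm tot}(h)-\sum_{\ell\in A}\langle h,e_\ell\rangle^2=\sum_{\ell\in\Lambda\setminus A}\langle h,e_\ell\rangle^2 .$$

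The *PDO basis* $\varphi$ is the GC basis satisfying $\langle g',\varphi_{i,n}'\rangle=\lambda_{i,n}\langle g,\varphi_{i,n}\rangle$ for all $g\in H^1(\mu_i)$. Its eigenvalues satisfy
$$0=\lambda_{i,0}<\lambda_{i,1}<\cdots,\qquad \lambda_{i,n}\sim(\pi n/L_i)^2, \tag{1}$$
see [15, Proposition 3] and [21, Theorem 4.3.1].

Write $c_k=\langle h,\varphi_k\rangle$. The derivative-based sensitivity measures $\nu_I=\|\partial^{|I|}h/\partial x_I\|^2$ are given by
$$\nu_I=\sum_kc_k^2\prod_{i\in I}\lambda_{i,k_i}.$$
This is [11, Proposition 4], applied in each variable of $I$. For general $h$ we take the series as the definition. We consider two energies $\mathcal E(h)=\sum_kw_kc_k^2$, one built on the gradient and one on mixed derivatives.

| Case | $\mathcal E(h)$ | $w_k$ | $p$ | $\theta_*$ |
|---|---|---|---|---|
| (G) | $\sum_i\nu_i$ | $\sum_i\lambda_{i,k_i}$ | $d/2$ | $1$ |
| (M) | $\sum_{I\ni1}\nu_I$ | $\lambda_{1,k_1}\prod_{i\ge2}(1+\lambda_{i,k_i})$ | $1/2$ | $1-d2^{1-d}$ |

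Projecting onto $\mathcal H_1^{\rm tot}$ preserves gaps and does not increase energy. We therefore assume $h\in\mathcal H_1^{\rm tot}$, and multi-indices range over $\Lambda$ unless stated otherwise.

**Definition 1 (Numbers of terms).** Consider the least $N$ such that every $h$ with $\mathcal E(h)\le1$ has $\Delta(h;e,A)\le\varepsilon$ for an admissible pair $(e,A)$ with $|A|\le N$. We denote it by

- $N_{\rm tr}(\varepsilon)$ if one pair $(e,A)$ must serve for all $h$;
- $N_{\rm sel}(\varepsilon)$ if $e=\varphi$ and $A$ may depend on $h$;
- $N_{\rm gc}(\varepsilon)$ if both $e$ and $A$ may depend on $h$.

The first number is given by the Kolmogorov widths of an ellipsoid, and the second by a formula of Stepanets [17]; see also [13]. We recall the short proofs.

**Proposition 1 (Truncation and selection).** *We have*
$$N_{\rm tr}(\varepsilon)=\#\{k:\varepsilon w_k<1\},\qquad N_{\rm sel}(\varepsilon)=\Big\lceil\sum_k(1-\varepsilon w_k)_+\Big\rceil ,$$
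*and the first value is attained by the PDO basis.*

*Proof.* Let $\Gamma=\{k:\varepsilon w_k<1\}$. Then $\Delta(h;\varphi,\Gamma)\le\varepsilon\mathcal E(h)$. If $|A|<|\Gamma|$, some nonzero $h$ in the span of $(\varphi_k)_{k\in\Gamma}$ is orthogonal to all $e_\ell$, $\ell\in A$. Its gap is $\|h\|^2>\varepsilon\mathcal E(h)$.

Next keep the $N\ge1$ largest $c_k^2$, and let $\tau$ be the smallest one kept. The gap equals
$$\sum_k\min(c_k^2,\tau)-N\tau\le\varepsilon\mathcal E(h)+\tau\Big(\sum_k(1-\varepsilon w_k)_+-N\Big).$$
Conversely, for $h=\sum_{k\in\Gamma}\varphi_k$ any $N$ terms leave a gap of at least $|\Gamma|-N=\varepsilon\mathcal E(h)+\sum_k(1-\varepsilon w_k)_+-N$. ∎

We will need three counting functions:
$$n(t)=\#\{k:w_k<t\},\qquad n(t;m)=\#\{k:w_k<t,\ |k|_\infty\le m\},\qquad f(t)=\#\{k:w_k<t,\ k_1=1\}.$$
Let $Y$ be uniform on the simplex $\{y\in\mathbb R_+^d:\sum y_i=1\}$, and put $\theta(\beta)=\mathbb P(\max_iY_i\le\beta)$. This function is continuous. The events $\{Y_i>1/2\}$ are disjoint and have probability $2^{1-d}$, so $\theta(1/2)=1-d2^{1-d}$.

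**Proposition 2 (Counting).** *As $t\to\infty$, we have $f(t)=o(n(t))$. Moreover, with $\kappa>0$ depending on the case:*

- *in case (G), $n(t)\sim\kappa t^{d/2}$, and $w_k<t$ implies $|k|_\infty=O(\sqrt t)$;*
- *in case (M), $n(t)\sim\kappa t^{1/2}(\log t)^{d-1}$, and $n(t;m)/n(t)\to\theta(\beta)$ if $\log m/\log t\to\beta/2>0$.*

*Proof.* By (1), case (G) is a lattice point count in an orthant of an ellipsoid, and $f(t)=O(t^{(d-1)/2})$.

In case (M), $w_k\ge c\prod_i(1+k_i)^2$ for some $c>0$. The number of $j$-tuples of positive integers with product at most $y$ is $O(y\log^{j-1}y)$. Hence, for fixed $R$, the indices with $\min_ik_i\le R$ contribute $O(t^{1/2}\log^{d-2}t)$. This also bounds $f(t)$. On the other indices, $w_k/\prod_i(\pi k_i/L_i)^2$ is uniformly close to $1$ when $R$ is large.

It remains to count the integer points of $\{z\in[1,m]^d:\prod z_i\le y\}$, with $y$ a constant multiple of $\sqrt t$. By comparison with unit cubes, this count differs from the volume by $O(y\log^{d-2}y)$. In logarithmic coordinates, the volume is
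$$\int_0^{\log y}\frac{e^uu^{d-1}}{(d-1)!}\,\theta\Big(\frac{\log m}u\Big)\,du=\big(\theta(\beta)+o(1)\big)\frac{y\log^{d-1}y}{(d-1)!}.$$
Taking $\beta>1$ gives the formula for $n(t)$. ∎

A *cut-off* is an integer $m=m(t)$ chosen as follows. In case (G), $m\sim t^{2/3}$ and we set $\vartheta=1$. In case (M), $m\sim t^{\beta/2}$ for some $\beta\in(0,1)$ and we set $\vartheta=\theta(\beta)$. Proposition 2 gives $n(st;m)/n(t)\to\vartheta s^p$ for all $s>0$. Hence
$$\frac1{n(t)}\sum_{|k|_\infty\le m}g(w_k/t)\longrightarrow\vartheta\int_0^\infty g(s)\,ps^{p-1}\,ds \tag{2}$$
for every bounded, piecewise continuous $g$ with compact support in $[0,\infty)$. Without the cut-off, (2) holds with $\vartheta=1$. In particular, $N_{\rm sel}/N_{\rm tr}\to1/(1+p)$.

## 3 Gaussian models in generalized chaos bases

Let $Z$ be standard normal, and let $F(q)=\mathbb E[Z^2\mathbf 1_{Z^2\le q}]$, which is the $\chi_3^2$ distribution function. Define
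$$\psi(v)=\mathbb E\min(vZ^2,1),\qquad\psi^*(s)=\mathbb P\big(F(Z^2)>s\big),$$
$$J_p=\mathbb E\big[F(Z^2)^p\big]=\int_0^1\psi^*(s)\,ps^{p-1}\,ds .$$
The function $\psi$ is concave and satisfies $\psi(v)\le v$. For $q>0$ we have $\psi(v)\le vF(q)+\mathbb P(Z^2>q)$, with equality when $q=1/v$. Therefore
$$\psi(v)\le sv+\psi^*(s)\quad\text{for all }s>0,\qquad\text{with equality if }s=F(1/v). \tag{3}$$

We measure the resistance of $h$ to compression by
$$T(h;e)=\sum_{\ell}\min\big(\langle h,e_\ell\rangle^2,1\big).$$
The map $h\mapsto T(h;e)^{1/2}$ is $1$-Lipschitz, and
$$\Delta(h;e,A)\ge T(h;e)-|A|. \tag{4}$$

If the PDO coefficients are independent $\mathcal N(0,v_k)$ variables, then $\mathbb E\,T(h;\varphi)=\sum_k\psi(v_k)$. The next result limits how much another GC basis can lower this value, even if it depends on $h$.

**Proposition 3 (A bound for all bases at once).** *For $\eta\in(0,1/2]$ there is $C=C(d,\eta)$ with the following property. Let $m\ge2$, $V>0$ and $\gamma\in(0,1/2]$. Let*
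$$h=\sum_{|k|_\infty\le m}\sqrt{v_k}\,g_k\varphi_k,\qquad\Psi=\sum_{|k|_\infty\le m}\psi(v_k\wedge V),$$
*where $v_k\ge0$ and the $g_k$ are independent standard normal variables. Outside an event of probability at most $e^{-m}$, every GC basis satisfies*
$$T(h;e)^{1/2}\ge(1-\eta)^d\,\Psi^{1/2}-C\gamma\|h\|-Cm\sqrt{V\log m\,\log(1/\gamma)} .$$

*Proof.* Put $r=m+1$ and $K=\lceil3\eta^{-2}r\log(8dr/\eta)\rceil$. View the PDO coefficients as a tensor $c\in(\mathbb R^r)^{\otimes d}$, with $c_k=v_k=0$ when $k_1=0$.

Let $\mathcal U$ be the set of $K\times r$ matrices $U$ whose rows have norm $\sqrt{r/K}$ and which satisfy $\|U^\top U-I\|_{\rm op}\le\eta$. For $\mathbf U=(U_1,\dots,U_d)\in\mathcal U^d$, let $\xi_{i,1},\dots,\xi_{i,K}$ be the normalized rows of $U_i$. For $j\in\{1,\dots,K\}^d$, put $\xi_j=\bigotimes_i\xi_{i,j_i}$. With $a=(r/K)^d$, define $G_{\mathbf U}\ge0$ by
$$G_{\mathbf U}(c)^2=a\sum_j\min\big(\langle c,\xi_j\rangle^2,1\big)=\sum_j\min\big(((U_1\otimes\dots\otimes U_d)c)_j^2,\,a\big).$$
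The last expression shows that $G_{\mathbf U}(c)$ is a $1$-Lipschitz function of $(U_1\otimes\dots\otimes U_d)c$.

*Step 1: reduction to $\mathcal U^d$.* A GC basis may spread $h$ over infinitely many coefficients. We show that, for every $c$ and every $e$, there is nevertheless $\mathbf U\in\mathcal U^d$ with
$$G_{\mathbf U}(c)^2\le(1+\eta)\,T(h;e). \tag{5}$$

Let $u_{i,n}=(\langle e_{i,n},\varphi_{i,l}\rangle)_{0\le l\le m}\in\mathbb R^r$. Then $|u_{i,n}|\le1$ and $\sum_nu_{i,n}u_{i,n}^\top=I$. Moreover $\langle h,e_\ell\rangle=\langle c,u_\ell\rangle$, where $u_\ell=\bigotimes_iu_{i,\ell_i}$.

Draw all the $\xi_{i,j}$ independently, taking the value $u_{i,n}/|u_{i,n}|$ with probability $|u_{i,n}|^2/r$. Define $U_i$ and $G_{\mathbf U}$ from these vectors as above. For fixed $c$,
$$\mathbb E\,G_{\mathbf U}(c)^2=\sum_{\ell\in\mathbb N^d}\min\big(\langle c,u_\ell\rangle^2,|u_\ell|^2\big)\le T(h;e).$$
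By Markov's inequality, (5) holds with probability at least $\eta/(1+\eta)$.

The matrix Chernoff inequality [20, Theorem 1.1] applies to a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$, with total mean $I$. It says that the sum is within $\eta$ of $I$ in operator norm, except with probability at most $2re^{-\eta^2/(3R)}$. Apply it to $U_i^\top U_i=\frac rK\sum_j\xi_{i,j}\xi_{i,j}^\top$, with $R=r/K$. This gives $\mathbb P(\mathbf U\notin\mathcal U^d)\le\eta/4<\eta/(1+\eta)$. So some draw lies in $\mathcal U^d$ and satisfies (5).

*Step 2: a fixed $\mathbf U$.* Realize $c$ as $c'+c''$, where all entries are independent centered Gaussians, with variances $v_k\wedge V$ and $(v_k-V)_+$ respectively. Condition on $c''$. Shifting a centered Gaussian variable makes its absolute value stochastically larger. Using this and then the concavity of $\psi$, we get
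$$\mathbb E\big[G_{\mathbf U}(c)^2\mid c''\big]\ge a\sum_j\psi\Big(\sum_k\xi_j(k)^2(v_k\wedge V)\Big)\ge\sum_k\psi(v_k\wedge V)\prod_i(U_i^\top U_i)_{k_ik_i}\ge(1-\eta)^d\Psi .$$

As a function of the standard normal variables defining $c'$, $G_{\mathbf U}$ is Lipschitz with constant $\sigma=2^{d/2}\sqrt V$. Its variance is thus at most $\sigma^2$, and it falls more than $\sigma y$ below its mean with probability at most $e^{-y^2/2}$ [2, Theorems 3.20 and 5.6]. Consequently,
$$\mathbb P\Big(G_{\mathbf U}(c)<(1-\eta)^{d/2}\Psi^{1/2}-\sigma(1+y)\Big)\le e^{-y^2/2}. \tag{6}$$

*Step 3: a net.* The set $\mathcal U$ lies in the operator norm ball of radius $\sqrt2$ in dimension $Kr$. By volume comparison, it contains a $\gamma$-net with at most $(4/\gamma)^{Kr}$ points. Replacing each $U_i$ by a nearest net point changes $G_{\mathbf U}(c)$ by at most $d2^{(d-1)/2}\gamma\|h\|$.

Apply (6) to all $d$-tuples of net points, with
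$$y^2=2m+2dKr\log(4/\gamma)\le Cm^2\log m\,\log(1/\gamma).$$
The total failure probability is at most $e^{-m}$. Combining with (5) and $(1+\eta)^{-1/2}(1-\eta)^{d/2}\ge(1-\eta)^d$ ends the proof. ∎

**Corollary 1.** *Fix $V>0$ and a cut-off with $m^2\log^2t=o(n(t))$. For each $t$, let $h_t$ and $\Psi_t$ be as in Proposition 3. Assume that $\Psi_t=O(n(t))$ and that $\mathbb E\|h_t\|^2$ is bounded by a power of $t$. Then for each $\eta>0$, outside an event of probability $O(t^{-2})$,*
$$\inf_eT(h_t;e)\ge\Psi_t-\eta\,n(t).$$

*Proof.* For a large enough constant $q$, Markov's inequality gives $\|h_t\|\le t^q$ with probability $1-O(t^{-2})$. Take $\gamma=t^{-q}$ in Proposition 3. Both error terms are then $o(n(t)^{1/2})$, and the factor in front of $\Psi_t^{1/2}$ can be taken arbitrarily close to $1$. ∎

The condition on the cut-off holds in case (G) when $d\ge3$, and in case (M) when $\beta<1/2$.

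## 4 Rotated Poincaré expansions

The worst model for selection in Proposition 1 has equal coefficients. A random rotation makes them unequal, and selection then becomes more effective. In case (M) there is a second gain, because the indices with one very large coordinate can be compressed almost completely.

**Proposition 4 (Achievable gain).** *In both cases, $\limsup_{\varepsilon\to0}N_{\rm gc}(\varepsilon)/N_{\rm tr}(\varepsilon)\le\theta_*J_p$.*

*Proof.* Let $t=1/\varepsilon$, $n=n(t)$ and $\mathcal E(h)\le1$. Fix $\eta>0$ and an integer $b\ge2$. Take a cut-off $m$ that is a multiple of $b$, with $\beta>1/2$ in case (M). All estimates below are uniform in $h$.

*Step 1: blocks.* Split $\{1,2,\dots\}$ into consecutive blocks $B$ of length $b$. Call $B\times\{(k_2,\dots,k_d)\}$ a *segment*, and let $\underline w_k$ be the minimum of $w$ on the segment containing $k$.

The weight $w_k$ increases with $k_1$. So $\#\{k:\underline w_k<st\le w_k\}\le bf(st)=o(n)$ for each $s>0$, and (2) also holds for $\underline w$. Define
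$$\Gamma=\{k:\underline w_k<t\},\qquad\Gamma_0=\{k\in\Gamma:|k|_\infty\le m\},\qquad\mathcal E_0=\sum_{k\in\Gamma_0}w_kc_k^2 .$$
Both sets are unions of segments.

For each block $B\subset\{1,\dots,m\}$, obtain $(e_{1,l})_{l\in B}$ from $(\varphi_{1,l})_{l\in B}$ by an independent uniformly distributed orthogonal matrix. For $i\ge2$ and $l\le m$, keep $e_{i,l}=\varphi_{i,l}$.

For $k\in\Gamma_0$, the coefficient $\langle h,e_k\rangle$ has the law of $\sqrt{v_k}\,Z_b$. Here $v_k$ is the average of the squared PDO coefficients on the segment of $k$, and $Z_b$ is a coordinate of a uniform point on the sphere of radius $\sqrt b$ in $\mathbb R^b$. Note that $\sum_{\Gamma_0}\underline w_kv_k\le\mathcal E_0$.

The variable $Z^2$ has the law of $WZ_b^2$, where $W\sim\chi^2_b/b$ is independent of $Z_b$. Since $\min(Wx,1)\ge\min(W,1)\min(x,1)$,
$$\mathbb E\min(vZ_b^2,1)\le\rho^{-1}\psi(v),\qquad\rho:=\mathbb E\min(W,1). \tag{7}$$
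We have $\rho\to1$ as $b\to\infty$.

*Step 2: selection in $\Gamma_0$.* Keep the $k\in\Gamma_0$ with $\langle h,e_k\rangle^2>\tau$. Let $N_\tau$ be their number, and let $R_\tau$ be the sum of the other squared coefficients in $\Gamma_0$. By (7), and (3) with $s=\rho\varepsilon\underline w_k$,
$$\mathbb E[R_\tau+\tau N_\tau]\le\frac\tau\rho\sum_{\Gamma_0}\psi(v_k/\tau)\le\varepsilon\mathcal E_0+\tau S,\qquad S:=\frac1\rho\sum_{\Gamma_0}\psi^*(\rho\varepsilon\underline w_k). \tag{8}$$
By (2), $S\le(\rho^{-1-p}\vartheta J_p+o(1))\,n$.

If at most $S+\eta n$ of the $v_k$ are nonzero, take $\tau=0$, so that $R_\tau=0$. Otherwise, by continuity, choose $\tau>0$ with $\mathbb EN_\tau=S+\eta n$. Then (8) gives $\mathbb ER_\tau\le\varepsilon\mathcal E_0-\eta\tau n$.

Both $N_\tau$ and $R_\tau/\tau$ are sums of independent contributions of the blocks. The contribution of $B$ lies between $0$ and $\#\{k\in\Gamma_0:k_1\in B\}\le bf(t)$. So both variances are at most $bf(t)|\Gamma_0|=o(n^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
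$$N_\tau\le S+2\eta n,\qquad R_\tau\le\varepsilon\mathcal E_0. \tag{9}$$
Fix rotations for which (9) holds.

*Step 3: indices outside the cube.* In case (G), $\Gamma=\Gamma_0$ for large $t$, and we keep $e_{i,l}=\varphi_{i,l}$ for $l>m$.

In case (M), every $k\in\Gamma$ satisfies $\prod_i(1+k_i)=O(\sqrt t)$. As $\beta>1/2$, at most one coordinate of $k$ exceeds $m$ when $t$ is large. Write $k_{-i}$ for $k$ with its $i$th coordinate removed, and put $Q_i=\{k_{-i}:k\in\Gamma,\ k_i>m\}$. All entries of the elements of $Q_i$ are at most $m$, and
$$|Q_i|=O\big(t^{(1-\beta)/2}\log^{d-2}t\big),\qquad\text{so}\qquad|Q_i|^2=o(n).$$

Let $\mathcal W_i$ be the closed span of the $\varphi_k$ with $k_i>m$ and $k_{-i}\in Q_i$. These spaces are orthogonal to each other and to the span of $(\varphi_k)_{k\in\Gamma_0}$. For $i\ge2$, the set $Q_i$ is a union of segments in the first coordinate. Hence, for every $i$, the projection of $h$ onto $\mathcal W_i$ can be written
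$$\sum_{q\in Q_i}g_{i,q}(x_i)\,e_q(x_{-i}),$$
with each $g_{i,q}$ in the closed span of $(\varphi_{i,l})_{l>m}$.

Choose $(e_{i,l})_{l>m}$ to be a Hilbert basis of this last space whose first $|Q_i|$ elements span a space containing all the $g_{i,q}$. Then $|Q_i|^2$ terms capture the whole projection onto $\mathcal W_i$. Add them to the selected set.

*Step 4: conclusion.* In both cases, the part of $h$ not yet considered involves only PDO indices outside $\Gamma$, where $w_k\ge t$. The gap is therefore at most
$$R_\tau+\varepsilon\sum_{k\notin\Gamma_0}w_kc_k^2\le\varepsilon .$$
The number of terms is at most $(\rho^{-1-p}\vartheta J_p+2\eta+o(1))\,n$. Finally let $\eta\to0$, $b\to\infty$ and, in case (M), $\beta\downarrow1/2$. ∎

**Remark 1.** In case (G), the basis is drawn without looking at $h$, and it works with probability $1-o(1)$ for each given $h$. By the next result, knowing the model when choosing the basis brings no further worst-case gain at first order.

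## 5 The best generalized chaos

We can now prove the main result.

**Proposition 5 (Exact gain of the best GC expansion).** *Let $d\ge3$ be fixed, and let the inputs satisfy the assumptions of Section 2. Then*
$$\lim_{\varepsilon\to0}\frac{N_{\rm gc}(\varepsilon)}{N_{\rm tr}(\varepsilon)}=\begin{cases}\mathbb E\big[F(Z^2)^{d/2}\big]&\text{in case (G)},\\[4pt]\big(1-d2^{1-d}\big)\,\mathbb E\big[F(Z^2)^{1/2}\big]&\text{in case (M)}.\end{cases}$$
*In particular, $N_{\rm gc}(\varepsilon)$ has order $\varepsilon^{-d/2}$ in case (G), and order $\varepsilon^{-1/2}\log^{d-1}(1/\varepsilon)$ in case (M).*

*Proof.* By Proposition 4, only the lower bound remains. Let $t=1/\varepsilon$ and $n=n(t)$. Fix $\delta,\eta\in(0,1)$ and a cut-off, with $1/d<\beta<1/2$ in case (M). Put
$$\Gamma=\{k:\delta\le\varepsilon w_k<1,\ |k|_\infty\le m\},\qquad v_k=\frac1{F^{-1}(\varepsilon w_k)},\qquad h=\sum_{k\in\Gamma}\sqrt{v_k}\,g_k\varphi_k ,$$
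with independent standard normal $g_k$. The variances are at most $V=1/F^{-1}(\delta)$. They give equality in (3), so
$$\sum_\Gamma\psi(v_k)=\sum_\Gamma\varepsilon w_kv_k+\sum_\Gamma\psi^*(\varepsilon w_k).$$

The first sum on the right is the mean of $\varepsilon\mathcal E(h)$, whose variance is at most $2V^2n$. Apply Chebyshev's inequality, Corollary 1 and (4). For large $t$, we obtain a realization $h\ne0$ such that, for all $e$ and $A$,
$$\Delta(h;e,A)-\varepsilon\mathcal E(h)\ge\sum_\Gamma\psi^*(\varepsilon w_k)-2\eta n-|A| .$$

The model $h/\mathcal E(h)^{1/2}$ has unit energy, and its gap exceeds $\varepsilon$ whenever the right side is positive. By (2),
$$\liminf_{\varepsilon\to0}\frac{N_{\rm gc}(\varepsilon)}{N_{\rm tr}(\varepsilon)}\ge\vartheta\int_\delta^1\psi^*(s)\,ps^{p-1}\,ds-2\eta .$$
Let $\delta,\eta\to0$ and, in case (M), $\beta\uparrow1/2$. ∎

**Size of the gain.** The table gives the limiting factors by which the number of terms is divided. It uses the quadrature values $J_{1/2}\approx0.330$, $J_{3/2}\approx0.1206$ and $J_2\approx0.0883$.

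| | (G), $d=3$ | (G), $d=4$ | (M), $d=3$ | (M), $d=4$ |
|---|---|---|---|---|
| $N_{\rm tr}/N_{\rm sel}$ | 2.5 | 3 | 1.5 | 1.5 |
| $N_{\rm tr}/N_{\rm gc}$ | 8.3 | 11.3 | 12.1 | 6.1 |

In case (G), one can instead fix a large number of terms. The worst-case gap is then asymptotically divided by $J_{d/2}^{-2/d}$. This is the reciprocal of the $L^{d/2}$ norm of $F(Z^2)$. It is about $4.1$ for $d=3$ and decreases to $1$ as $d$ grows.

**Case of two inputs.** The restriction $d\ge3$ is needed for the rates. For $d=2$, classical bilinear approximation shows that $N_{\rm gc}(\varepsilon)$ has order $\varepsilon^{-1/2}$ in case (G) and $\varepsilon^{-1/4}$ in case (M).

Indeed, take the least $r$ with $w_{(r+1,r+1)}\ge1/\varepsilon$. Keeping the indices with $\min(k_1,k_2)\le r$ loses at most $\varepsilon$, and leaves a main effect plus an interaction of rank at most $2r$. Use the singular vectors of the interaction, and one more function of $x_1$ for the main effect. This gives a GC expansion with at most $4r+1$ terms.

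Conversely, a sum of $N$ terms has rank at most $N$. For $\sum_{j=1}^{2N}\varphi_{(j,j)}$ normalized to unit energy, the Eckart–Young theorem gives a gap of at least $1/(2w_{(2N,2N)})$. The claim follows, since $w_{(j,j)}$ has order $j^2$ in case (G) and $j^4$ in case (M).

**Link to other works.** Lower bounds for $N$-term approximation in an orthonormal basis fixed in advance go back to Kashin [8] and Donoho [4]. Temlyakov [19] treats the choice among finitely many subspaces. Asymptotic constants for mixed smoothness are known for linear approximation [9] and for selection in the Fourier basis [13]. Here the basis depends on the function and ranges over an infinite-dimensional family. We know of no earlier determination of the order of $N_{\rm gc}$ for $d\ge3$.

The closest result with function-dependent factors is that of Bazarkhanov and Temlyakov [1], on sums of arbitrary products of univariate functions. For the periodic analogue of case (M), it gives $\varepsilon^{-(d-1)/(2d)}$ terms up to logarithms. Their lower bound assumes a norm constraint on the factors.

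Our exponent $1/2$ is larger because all terms must share the same univariate bases. Without this constraint, $f(1/\varepsilon)=o(N_{\rm tr}(\varepsilon))$ orthogonal products suffice: take $\sum_{k_1\ge1}c_{(k_1,k')}\varphi_{(k_1,k')}$ for each $k'$ with $\varepsilon w_{(1,k')}<1$.

Several ingredients of Section 3 are borrowed. Sampling from a decomposition of the identity is due to Rudelson [16]. Net arguments over product vectors are standard for random tensors; see for instance [5]. The concavity step is a thresholded form of the Schur convexity argument in [12], based on the classical majorization inequalities of [6].

## 6 Example: a model for which the PDO basis is optimal

The hard models of Section 5 depend on $\varepsilon$. We now give one model for which the gain from changing the basis vanishes as the number of terms grows. Write
$$\Delta_N^{\rm pdo}(h)=\inf_{|A|\le N}\Delta(h;\varphi,A),\qquad\Delta_N^{\rm gc}(h)=\inf_e\inf_{|A|\le N}\Delta(h;e,A).$$

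**Proposition 6 (A model with no asymptotic gain).** *Let $d\ge3$, let $w_k$ be the weights of case (G), and let $\alpha>1+d/2$. Put*
$$h=\sum_{k\in\Lambda}w_k^{-\alpha/2}g_k\varphi_k ,$$
*with independent standard normal $g_k$. Almost surely, $\mathcal E(h)<\infty$, the gap $\Delta_N^{\rm pdo}(h)$ has order $N^{1-2\alpha/d}$, and*
$$\lim_{N\to\infty}\frac{\Delta_N^{\rm gc}(h)}{\Delta_N^{\rm pdo}(h)}=1 .$$

*Proof.* Recall that $p=d/2$. We have $n(x)\le Cx^p$ for all $x>0$. Summing over dyadic shells gives $\mathbb E\,\mathcal E(h)<\infty$, and also
$$\sum_{w_k\ge st}(t/w_k)^\alpha\le C's^{p-\alpha}t^p\qquad(s\ge1). \tag{10}$$

For integer $t$, let $h_t=t^{\alpha/2}h$. Its PDO coefficients have variances $v_k=(t/w_k)^\alpha$. Let $N_t$ be the number of squared coefficients exceeding $1$, and let $R_t$ be the sum of the others. By (2), with (10) controlling the tails,
$$\frac{\mathbb EN_t}{n(t)}\to a_1:=\mathbb E|Z|^{2p/\alpha},\qquad\frac{\mathbb ER_t}{n(t)}\to a_2:=\frac{p\,a_1}{\alpha-p}.$$

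Both $N_t$ and $R_t$ are sums of independent variables with values in $[0,1]$, so their variances are $O(n(t))$. Since $p>1$, the series $\sum_t1/n(t)$ over large $t$ converges. Chebyshev's inequality and the Borel–Cantelli lemma give, almost surely,
$$N_t\sim a_1n(t),\qquad R_t\sim a_2n(t).$$

Take a cut-off $m\sim t^{2/3}$, and split $h_t=h_t'+h_t''$ according to whether $|k|_\infty\le m$. Outside the cube, $w_k\ge ct^{4/3}$. By (10), the mean and the variance of $\|h_t''\|^2$ are $o(n(t))$. The same argument as above gives $\|h_t''\|^2=o(n(t))$ almost surely.

For fixed $V$, we have $\#\{k:v_k>V\}\sim V^{-p/\alpha}n(t)$. Since $\sum_k\psi(v_k)=\mathbb E[N_t+R_t]$, it follows that
$$\sum_{|k|_\infty\le m}\psi(v_k\wedge V)\ge\big(a_1+a_2-V^{-p/\alpha}-o(1)\big)\,n(t).$$
Apply Corollary 1 to $h_t'$, together with the Borel–Cantelli lemma, along sequences $V\to\infty$ and $\eta\to0$. As $T^{1/2}$ is $1$-Lipschitz, we obtain almost surely
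$$\inf_eT(h_t;e)\ge(a_1+a_2-o(1))\,n(t).$$

Given a large $N$, let $t$ be the largest integer with $N_t\le N$. Then $N\sim a_1n(t)$, and (4) yields
$$(a_2-o(1))\,n(t)\le t^\alpha\Delta_N^{\rm gc}(h)\le t^\alpha\Delta_N^{\rm pdo}(h)\le R_t=(a_2+o(1))\,n(t).$$
Both claims on the gaps follow, since $n(t)\sim\kappa t^{d/2}$. ∎

The PDO basis is the Karhunen–Loève basis of this random model. Nonlinear approximation of random functions was studied by Cohen and d'Ales [3]. Mallat and Zeitouni [12] conjectured that, for a Gaussian vector, the Karhunen–Loève basis minimizes the expected $N$-term error among deterministic orthonormal bases. Litvak and Tikhomirov [10] proved this up to a constant. Proposition 6 is asymptotic and concerns tensor bases only, but it allows the competing basis to depend on the realization.

## 7 Further works

Our results count terms with exact coefficients, in fixed dimension and as $\varepsilon\to0$. They leave room for large gains on particular models or with few terms, such as those reported in [7]. They also leave open how much of the optimal gain survives when the coefficients are estimated from a sample.

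Another question concerns models with only pairwise interactions and $d\ge3$. Such a model has about $m^2$ coefficients at resolution $m$, which is comparable to the number of parameters of the bases. The error term of Proposition 3 is then too large, and we do not know the optimal gain.

## References

1. D. Bazarkhanov, V. Temlyakov. Nonlinear tensor product approximation of functions. arXiv:1409.1403.
2. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
3. A. Cohen, J.-P. d'Ales. Nonlinear approximation of random functions. *SIAM J. Appl. Math.* 57, 1997.
4. D. Donoho. Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.* 1, 1993.
5. D. Gross, S. Flammia, J. Eisert. Most quantum states are too entangled to be useful as computational resources. *Phys. Rev. Lett.* 102, 2009.
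6. G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1934.
7. D. Heredia, A. Joulin, O. Roustant. On one dimensional weighted Poincaré inequalities for global sensitivity analysis. arXiv:2412.04918.
8. B. Kashin. Approximation properties of complete orthonormal systems. *Trudy Mat. Inst. Steklov* 172, 1985.
9. T. Kühn, W. Sickel, T. Ullrich. Approximation of mixed order Sobolev functions on the $d$-torus: asymptotics, preasymptotics and $d$-dependence. arXiv:1312.6386.
10. A. Litvak, K. Tikhomirov. Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis. arXiv:1609.02126.
11. N. Lüthen, O. Roustant, F. Gamboa, B. Iooss, S. Marelli, B. Sudret. Global sensitivity analysis using derivative-based sparse Poincaré chaos expansions. arXiv:2107.00394.
12. S. Mallat, O. Zeitouni. A conjecture concerning optimality of the Karhunen–Loève basis in nonlinear reconstruction. arXiv:1109.0489.
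13. V. K. Nguyen, V. D. Nguyen. Best $n$-term approximation of diagonal operators and application to function spaces with mixed smoothness. arXiv:2108.12974.
14. L. Pronzato. Sensitivity analysis via Karhunen–Loève expansion of a random field model: estimation of Sobol' indices and experimental design. *Reliab. Eng. Syst. Saf.* 187, 2019.
15. O. Roustant, F. Gamboa, B. Iooss. Sensitivity analysis and generalized chaos expansions. Lower bounds for Sobol indices. arXiv:1906.09883.
16. M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164, 1999.
17. A. Stepanets. Approximation characteristics of spaces $S^p_\varphi$. *Ukrainian Math. J.* 53, 2001.
18. B. Sudret. Global sensitivity analysis using polynomial chaos expansions. *Reliab. Eng. Syst. Saf.* 93, 2008.
19. V. Temlyakov. Nonlinear Kolmogorov widths. *Math. Notes* 63, 1998.
20. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
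21. A. Zettl. *Sturm–Liouville Theory*. American Mathematical Society, 2005.
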